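# Mean Square Stabilization by Output Feedback under Parametric and Channel Noise: Exact Limits for Generic Continuous-time Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a known continuous-time linear plant with multiplicative Itô noise, observed through channels with multiplicative noise, can be stabilized in mean square by a causal, possibly nonlinear, controller. Our results concern minimal plants whose state can be recovered, at least up to sign, from short probing experiments. We give a linear algebra test for this property and show that it holds generically in three classes of plants.

If the state- and control-dependent noise is unstructured, or if the actuators are noise free, then for generic plants output feedback has exactly the optimal decay rate of state feedback. One linear matrix inequality (LMI) then decides stabilizability, however noisy the output channels are.

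If the parametric, input and output noises are independent, the output of a generic plant reveals its state only up to sign. For such plants we prove a necessary and sufficient condition in terms of a one-parameter family of fully observed control problems. Output feedback matches state feedback when the total output signal-to-noise ratio is at least twice that of the inputs. It also succeeds whenever state feedback tolerates three times the parametric and input noise variances. Both constants are best possible. The controllers are sampled-data, but may require very fast sampling.

## I. Introduction

Multiplicative noise models both fluctuating parameters and unreliable communication links. A basic question is how much of it a feedback loop can tolerate. With state feedback the answer is classical [2], [3] and can be written as an LMI. With output feedback, the size of the noise depends on the state being estimated, so estimation and control interact.

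Most work on output feedback concerns linear controllers. In [5] and [6], optimal compensators are described by coupled Riccati and Lyapunov equations. Stochastic stability radii are optimized over linear compensators in [7]. For discrete-time networks, a mean square small gain framework is developed in [8], and limitations due to poles and zeros are derived in [9].

Pushpak, Diwadkar and Vaidya [1] treat continuous-time plants with noise in both input and output channels, in a framework that also admits parametric noise. They characterize stability for a given linear controller and obtain an explicit limit for single-input state feedback. For output feedback they arrive at a nonconvex problem, and they note that they have no expression for the largest tolerable variance. In their power system example, changing the measured output lowers the variance tolerated by the linear design from $0.43$ to $1.6\times10^{-4}$. This leaves open which limitations belong to the plant and which come from the restriction to linear control.

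For scalar discrete-time plants with multiplicative observation noise, Ding, Peres, Ranade and Zhai [10] show that nonlinear controllers improve on linear ones, and that sufficiently unstable plants defeat all controllers. Their two bounds do not meet. Sampled-data feedback with control-dependent noise is studied in [11]. We know of no exact condition over all causal output feedback controllers for plants with both parametric and channel noise.

This paper makes three contributions.

1. We show that iterated quadratic variations of a single noisy output determine the state of a generic plant up to sign, in arbitrarily short time (Theorem 8). This holds although the parametric noise cannot be switched off and may act in every direction.
2. For generic plants with unstructured noise or noise-free actuators, we prove that output feedback and state feedback have the same optimal rate (Theorem 10).
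3. For generic plants with the independent channels of [1] and independent parametric noise, we find the exact optimal rate (Theorem 12) and compare it sharply with state feedback (Theorem 14). The actuators may be redundant. Without parametric noise, every minimal plant is covered (Remark 13).

Several ingredients have precedents. Quadratic variation is used as an exact observation in nonlinear filtering [12], [13]. Control with an unknown sign is studied under additive disturbances in [14] and [15]. Our converse uses Hellinger integrals [16]. Our synthesis follows the idea of Blackwell's approachability theorem [17], implemented by a projected gradient step [18].

## II. Preliminaries and Definitions

Consider the Itô system

$$dx=(Ax+Bu)\,dt+\sum_{\ell=1}^m(A_\ell x+B_\ell u)\,d\Delta_\ell, \tag{1}$$

$$dy_j=C_jx\,(\vartheta_j\,dt+d\Delta^O_j),\qquad j=1,\dots,q, \tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^d$ and $y(0)=0$. The processes $\Delta_\ell,\Delta_j^O$ are independent standard Wiener processes, and the $C_j$ are the rows of a matrix $C$. The controller knows all coefficients, but not $x(0)$.

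Let $G(x,u)$ be the matrix with columns $A_\ell x+B_\ell u$, and put

$$\Sigma(x,u)=G(x,u)G(x,u)^\top,\qquad N(u)=\Sigma(0,u).$$

The letter $\beta$ denotes positive constants that may change from line to line.

**Assumption 1.** The pair $(A,B)$ is controllable, the pair $(A,C)$ is observable, and no $C_j$ is zero.

**Definition 2.** A *controller* is a progressively measurable rule $u(t)=\mathbb K(t,y|_{[0,t]},\zeta)$. Here $\zeta$ is a random seed of fixed law, available at time zero and independent of the noise. The controller *achieves rate* $\gamma$ if there is a $\beta$ with the following property. For every deterministic $x(0)$ and every $T$, the closed loop has a weak solution on $[0,T]$, and every weak solution satisfies

$$E\int_0^T|u|^2dt<\infty,\qquad E|x(T)|^2\le\beta e^{\gamma T}|x(0)|^2.$$

The infimum of the achievable rates is $\gamma_{\rm of}$. The plant is *mean square stabilizable by output feedback* if $\gamma_{\rm of}<0$.

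This class contains the linear controllers of [1], started from rest. A controller is *sampled-data* if it reads $y$ and changes $u$ only at discrete times whose spacings belong to a finite set.

The state feedback rate $\gamma_{\rm sf}$ is the infimum of all $\gamma$ for which some $P>0$ and $K$ satisfy

$$(A+BK)^\top P+P(A+BK)+\sum_\ell(A_\ell+B_\ell K)^\top P(A_\ell+B_\ell K)<\gamma P. \tag{3}$$

By a Schur complement, this is an LMI in $P^{-1}$ and $KP^{-1}$.

A *control* on $[0,T]$ is any progressively measurable process with $E\int_0^T|u|^2dt<\infty$, on any filtered space carrying the Wiener processes. It need not be a function of the output. The next lemma is a standard consequence of linear quadratic theory.

**Lemma 3.** Inequality (3) is feasible if and only if there is a $T>0$ such that, from every unit initial state, some control gives $E|x(T)|^2<e^{\gamma T}$. In particular, $\gamma_{\rm of}\ge\gamma_{\rm sf}$.

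**Proof.** Replacing $A$ by $A-\gamma I/2$, we may take $\gamma=0$. If (3) holds, use $u=Kx$ and a large $T$.

For the converse, let $\mathcal R_t(P_0)$ be the optimal cost matrix for horizon $t$, running cost $\epsilon(|x|^2+|u|^2)$ and terminal weight $P_0\ge0$. It is the flow of the Riccati differential equation [4, Ch. 6], and it is monotone in $P_0$.

A control that works for one initial state also works for nearby ones. Compactness of the sphere therefore gives $\mathcal R_T(I)\le I$ for small $\epsilon>0$. Hence $\mathcal R_t(0)$, which is nondecreasing in $t$, stays below $I$ and converges to an equilibrium $P>0$. With the associated optimal gain $K$, the left side of (3) equals $-\epsilon(I+K^\top K)$. ∎

**Lemma 4.** Let $dz=Fz\,dt+\sum_\ell F_\ell z\,d\Delta_\ell$, with $z(0)$ deterministic. If $Hz$ vanishes throughout $[0,\tau]$ with positive probability, where $\tau>0$, then $HF^kz(0)=0$ for all $k\ge0$.

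**Proof.** On that event $Hz$ has zero quadratic variation, so its martingale part vanishes almost surely. Its drift $HFz$ then vanishes throughout $[0,\tau]$ as well. Repeat with $HF$ in place of $H$. ∎

## III. Stochastic Uncertainty Modeling

In [1], the $j$th plant output passes through a gain with mean $\lambda_O^j$ and white fluctuation of intensity $\sigma_O^j>0$. The integral of the received signal has the form (2), with $\sigma_O^j$ absorbed in $C_j$ and $\vartheta_j=\lambda_O^j/\sigma_O^j$. We consider three classes of plants (1).

- **(U) Unstructured noise.** Here $m\ge1$ and all coefficient matrices are free.
- **(E) Exact actuators.** Every $B_\ell$ is zero.
- **(I) Independent channels.** Here $m=p+d$ with $p\ge0$, and

$$dx=Ax\,dt+\sum_{\ell=1}^pA_\ell x\,d\Delta_\ell+\sum_{i=1}^db_iu_i\,(\theta_i\,dt+d\Delta_{p+i}),\qquad b_i\ne0,\quad\theta_i\neq0. \tag{4}$$

Class (I) is the model of [1] with parametric uncertainty included. In the notation there, $\theta_i=\lambda_I^i/\sigma_I^i$, and $b_i$ is $\sigma_I^i$ times the $i$th column of the input matrix. With $\theta=(0,\dots,0,\theta_1,\dots,\theta_d)^\top\in\mathbb R^m$, we have $Bu=G(x,u)\theta$. The total signal-to-noise ratios are

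$$c_I=\sum_i\theta_i^2,\qquad c_O=\sum_j\vartheta_j^2.$$

### A. Recovering the state from the noise

**Definition 5.** An *experiment of size* $\epsilon$ applies a deterministic piecewise constant input on $[0,\tau]$, with

$$\tau+\int_0^\tau\big(|Bu|+\operatorname{tr}N(u)\big)\,dt\le\epsilon,$$

and returns a continuous function of finitely many output increments. A continuous function $\phi$ on $\mathbb R^n$ is *accessible* if, for every ball and every $\epsilon>0$, some experiment of size $\epsilon$ returns $\hat\phi$ with

$$\operatorname{Prob}\{|\hat\phi-\phi(x(0))|>\epsilon\}\le\epsilon$$

for all $x(0)$ in the ball. A vector or matrix function is accessible if its entries are.

For $\epsilon\le1$, the Burkholder and Gronwall inequalities show that such an experiment hardly moves the state:

$$E\sup_{t\le\tau}|x(t)-x(0)|^4\le\beta\epsilon^2(1+|x(0)|^4). \tag{5}$$

In the next two proofs, limits of random variables are in probability, uniformly for $x(0)=x$ in a ball.

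**Lemma 6.**

(a) Allowing experiments to read exact values of accessible functions at finitely many fixed times does not enlarge the class of accessible functions.

(b) Write $x\sim x'$ if all accessible functions agree at $x$ and $x'$. A continuous function is accessible if and only if it is constant on each equivalence class.

(c) If $\phi,\psi$ are accessible polynomials, so is $\{\phi,\psi\}_u:=\nabla\phi^\top N(u)\nabla\psi$, for every $u$. If $N(u)=0$, so is $\nabla\phi^\top Bu$.

(d) Each $(C_jx)^2$ is accessible. If $v$ is a row vector and $(vx)^2$ is accessible, so is $v\Sigma(x,u)v^\top$, for every $u$.

**Proof.** (a) Replace each exact reading by an inserted experiment of size $\epsilon'$, accurate on the ball of radius $1/\epsilon'$. Drive the intervals between insertions by the same Wiener increments as before. By (5) and linearity, the states, output increments and readings converge to the original ones as $\epsilon'\to0$. These variables are uniformly tight and the returned value is a continuous function of them, so it converges too.

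(b) By (a), the accessible functions form an algebra containing the constants. A function that is a uniform limit of accessible functions on each ball is accessible. Apply the Stone–Weierstrass theorem to the quotient of each closed ball.

(c) Hold the input $u$ for $\nu$ steps of length $h$. For fixed $\nu$,

$$x(ih)=x+\sqrt h\,G(x,u)S_i+O(h)\quad\text{in }L^2,$$

where $S_i=\Delta(ih)/\sqrt h$ is a standard Gaussian random walk. Sum the products of the increments of $\phi$ and $\psi$, and divide by $\nu h$. As $h\to0$ and then $\nu\to\infty$, the result tends to $\nabla\phi^\top\Sigma(x,u)\nabla\psi$. This function is therefore accessible. The first claim follows from

$$2N(u)=\Sigma(x,u)+\Sigma(x,-u)-2\Sigma(x,0).$$

If $N(u)=0$, apply the input $au/h$ for time $h$, where $a>0$. This has size $h+a|Bu|$, and it moves the state to $x+aBu+o(1)$ as $h\to0$. Take the difference quotient of $\phi$ and let $a\to0$.

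(d) Under zero input, the sum of the squared increments of $y_j$, divided by $\nu h$, tends in the same way to $(C_jx)^2$.

For the second claim, hold $u$ and use the squared increments of the accessible function $|vx|$. Put $\varsigma^2=v\Sigma(x,u)v^\top$. Up to an error $O(\sqrt h)$, the sequence $vx(ih)/\sqrt h$ is $a+\varsigma S_i'$, where $a=vx/\sqrt h$ and $S'$ is a scalar standard Gaussian walk.

Taking absolute values can only decrease a squared increment, and it does so only at a sign change. For $\varsigma>0$, a sign change requires $|a/\varsigma+S_i'|\le|S'_{i+1}-S'_i|$. The density of $S_i'$ is at most $i^{-1/2}$, so the expected loss at step $i\ge1$ is at most $\beta\varsigma^2i^{-1/2}$, uniformly in $a$. For $\varsigma=0$ there is no loss. The average loss tends to zero, and the statistic tends to $\varsigma^2$. ∎

Call a subspace $\mathcal V$ of row vectors *resolved* if $(vx)(wx)$ is accessible for all $v,w\in\mathcal V$. Let the rows of a matrix $V$ span $\mathcal V$. By Lemma 6(b), $\mathcal V$ is resolved exactly when $x\sim x'$ implies $Vx'=\pm Vx$.

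Each $\operatorname{span}(C_j)$ is resolved, and $xx^\top$ is accessible exactly when the whole space is resolved. The following rules thus give a sufficient test by linear algebra.

**Lemma 7.** Let $\mathcal V$ be resolved, let $v,w\in\mathcal V$, and let $u\in\mathbb R^d$.

(a) If $vA_\ell=0$ for all $\ell$, then $\mathcal V+\operatorname{span}(vA)$ is resolved.

(b) Suppose either that $b=N(u)w^\top$, or that $N(u)=0$, $b=Bu$ and $wb\neq0$. Then $\mathcal V+\operatorname{span}\big(\sum_\ell(vA_\ell b)\,vA_\ell\big)$ is resolved.

(c) If $\mathcal V'$ is resolved and $vN(u)v'^\top\ne0$ for some $v'\in\mathcal V'$, then $\mathcal V+\mathcal V'$ is resolved.

(d) Suppose the whole space is resolved. If $N(u)=0$ and $Bu\ne0$, or if $\sum_\ell(vB_\ell u)\,vA_\ell N(u)\ne0$, then $x$ itself is accessible.

**Proof.** (a) Apply zero input, and write $v_t=vx(t)$ and $w_t=wx(t)$. Then $v_t=v_0+t\,vAx+o(t)$. An affine function changes sign at most once, so

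$$h^{-1}\max\big\{\big||v_h|-|v_0|\big|,\ \big||v_{2h}|-|v_h|\big|\big\}\to|vAx|.$$

Next, for any $w\in\mathcal V$,

$$h^{-1}|w_0|\big(|w_0|\,w_hv_h-|w_h|\,w_0v_0\big)\to(wx)^3\,vAx.$$

Indeed, if $w_0w_h\ge0$, the left side equals $w_0|w_0||w_h|(v_h-v_0)/h$. Otherwise $w_0$ and $w_h$ are $O(\sqrt h)$, and so are both sides.

Both statistics use only accessible readings, so both limits are accessible. The second ties the sign of $vAx$ to that of $Vx$ when $Vx\neq0$. The first suffices when $Vx=0$.

(b) By Lemma 6(d), $Q(x)=\sum_\ell(vA_\ell x)^2$ is accessible. We must adjoin the linear form $b^\top\nabla Q(x)$.

In the first case, put $l_w(x)=wN(u)\nabla Q(x)$. For all $w,w'\in\mathcal V$, the function

$$\{(wx)(w'x),Q\}_u=(wx)\,l_{w'}(x)+(w'x)\,l_w(x)$$

is accessible. Let $x\sim x'$, so that $Vx'=sVx$ with $s=\pm1$.

If $Vx\ne0$, choose $w'$ with $w'x\neq0$. Taking $w=w'$ gives $l_{w'}(x')=s\,l_{w'}(x)$. A general $w$ then gives $l_w(x')=s\,l_w(x)$.

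If $Vx=0$, use the accessible polynomial $\phi=(wx)\,l_w(x)$. At both $x$ and $x'$ we have $\{\phi,\phi\}_u=wN(u)w^\top\,l_w^2$. Hence $l_w(x')=\pm l_w(x)$, unless $wN(u)w^\top=0$, in which case $l_w\equiv0$.

In the second case, Lemma 6(c) permits differentiation along $b$. Differentiating $(wx)^2$ and then $(wx)(w'x)$ shows that $w'x$ is accessible for every $w'\in\mathcal V$. So is $b^\top\nabla Q$.

(c) If the claim fails, there are $x\sim x'$ with $Vx'=sVx\ne0$ and $V'x'=-sV'x\neq0$. Choose quadratic forms $\phi$ in $Vx$ and $\psi$ in $V'x$ whose gradients at $x$ are $v^\top$ and $v'^\top$. Then $\{\phi,\psi\}_u$ takes opposite nonzero values at $x$ and $x'$, which contradicts Lemma 6(c).

(d) The first case was shown in the proof of (b). In the second, the linear form

$$lx:=\sum_\ell(vB_\ell u)\,vA_\ell x=\tfrac14v\big(\Sigma(x,u)-\Sigma(x,-u)\big)v^\top$$

is accessible. So is $\{lx,x^\top Hx\}_u=2lN(u)Hx$ for every symmetric $H$. Since $lN(u)\ne0$, this gives every linear form. ∎

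**Theorem 8.** Fix the dimensions, the $\vartheta_j$ and, in class (I), the $\theta_i$. In each class, for all remaining coefficients outside a proper algebraic set, Assumption 1 holds and:

(a) in classes (U) and (E), $x$ is accessible;

(b) in class (I), $xx^\top$ is accessible.

In classes (E) and (I), this is true whether the parametric noise matrices range over all matrices or over products $A_\ell=e_\ell f_\ell$ of a column and a row.

**Proof.** Assumption 1 is generic. Let $u$ be the first coordinate vector. Take $b=Bu$ in class (E), and $b=N(u)C_1^\top$ otherwise. By polarization, Lemma 7(b) lets us adjoin

$$v*v'=\sum_\ell\big[(vA_\ell b)\,v'A_\ell+(v'A_\ell b)\,vA_\ell\big]$$

to a resolved space containing $C_1,v,v'$, provided $C_1b\ne0$. Put $v_0=C_1$ and $v_{k+1}=v_0*v_k$.

Each condition below is the nonvanishing of a polynomial or rational function of the coefficients, so it suffices to check it at one point. At that point take $C_1=(1,\dots,1)$, and choose the input coefficients so that $b$ has distinct positive entries $b^{(1)},\dots,b^{(n)}$.

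*Unrestricted $A_\ell$.* Let $A_1$ be diagonal with distinct positive entries, and let the other $A_\ell$ vanish. By induction, $v_k=C_1\pi_k(A_1)$ for a polynomial $\pi_k$ of degree exactly $k$. By the Vandermonde determinant, $v_0,\dots,v_{n-1}$ are independent.

*Rank one $A_\ell$, or no parametric noise.* Let there be $p\ge0$ such matrices, and put $p'=\min(p,n)$. Let $e_\ell=f_\ell^\top$ be the $\ell$th coordinate vector for $\ell\le p'$, and zero otherwise. Then

$$v_k=\sum_{\ell\le p'}(2b^{(\ell)})^kf_\ell\qquad(k\ge1),$$

so $v_1,\dots,v_{p'}$ are independent. This settles the case $p\ge n$.

If $p<n$, these vectors generically span the rows of the matrix $F$ formed from the $f_\ell$. Let $U$ have columns $e_\ell$, and put $H=I-U(FU)^{-1}F$, with $H=I$ if $p=0$. A resolved space containing $v$ and the rows of $F$ contains $vH$, and $vHA_\ell=0$ for all $\ell$. Lemma 7(a) therefore adjoins $vHA$. The rows of $F$ together with $C_1(HA)^k$, $0\le k<n-p$, are independent at our point when $A$ is diagonal with distinct entries.

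Thus the whole space is generically resolved. Finally, Lemma 7(d) applies generically in class (E). Its second condition holds in class (U) at the point used for unrestricted $A_\ell$, with $v=C_1$, if $B_1u$ has positive entries and the other $B_\ell$ vanish. ∎

Accessibility refers to bounded sets, whereas a controller does not know the scale of the state. The next lemma removes this difficulty. Write $\|\cdot\|_4$ for the $L^4$ norm.

**Lemma 9.** Let $(A,C)$ be observable and $xx^\top$ accessible. For every $\epsilon>0$ there is a positively homogeneous sampled-data procedure, called a *measurement*, of fixed duration in $(0,\epsilon]$. From every initial state $x$, it returns $\hat x$ with

$$\Big\|\min_{s=\pm1}|\hat x-sx|\Big\|_4+\Big\|\sup_t|x(t)-x|\Big\|_4\le\epsilon|x|,\qquad E\int|u|^2dt\le\beta_\epsilon|x|^2. \tag{6}$$

If $x$ is accessible, the minimum can be replaced by $|\hat x-x|$.

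**Proof.** Apply zero input for time $\tau$, and put $r=|y(\tau)-y(0)|$. If $r=0$, keep the input at zero and return $0$.

Otherwise run an experiment of size $\epsilon'$ for $xx^\top$ on the ball of radius $R_0$, multiplying its inputs by $r$ and dividing the outputs by $r$. Choose measurably a point $z$ of that ball for which $zz^\top$ is nearest to the result, and return $\hat x=rz$. By homogeneity we may take $|x|=1$.

First choose $\tau$ so that the displacement on $[0,\tau]$ is small in $L^4$. All moments of $r$ and $x(\tau)$ are bounded uniformly in $x$.

Given the plant noise, $y_j(\tau)$ is Gaussian with variance $\int_0^\tau(C_jx(t))^2dt$. By Lemma 4, one of these variances is almost surely positive, so $r>0$ almost surely. Dini's theorem, applied to $x\mapsto E(1-r/a)^+$, gives $\operatorname{Prob}\{r\le a\}\to0$ uniformly as $a\downarrow0$.

Hence, for large $R_0$, the event $\{|x(\tau)|>R_0r\}$ has uniformly small probability. On this event the error $\min_s|\hat x-sx(\tau)|$ is at most $2|x(\tau)|$, so its contribution in $L^4$ is small.

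Now fix $R_0$ and let $\epsilon'\to0$. On the complementary event the error is $o(1)\,r$, except with conditional probability at most $\epsilon'$, and it never exceeds $2R_0r$. Its contribution therefore tends to zero. By (5), so does the displacement in the second phase.

The input is $r$ times a fixed function, which gives the energy bound. If $x$ is accessible, use an experiment for $x$ instead. ∎

## IV. Mean Square Stabilizability Analysis

We begin with plants whose state is accessible.

**Theorem 10.** Suppose Assumption 1 holds and $x$ is accessible, as is the case for generic plants in classes (U) and (E). Then

$$\gamma_{\rm of}=\gamma_{\rm sf},$$

and every larger rate is achieved by a sampled-data controller. In particular, the plant is mean square stabilizable by output feedback if and only if (3) is feasible with $\gamma=0$.

**Proof.** *Necessity:* This is Lemma 3.

*Sufficiency:* Let $P,K$ satisfy (3), and hold $u=Kx(0)$ for time $h$. The quantity $e^{-\gamma h}E[x(h)^\top Px(h)]$ is a quadratic form in $x(0)$, and its derivative at $h=0$ is negative definite. For some $h>0$ it is therefore at most $\rho\,x(0)^\top Px(0)$, with $\rho<1$.

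Now perform a measurement and then hold $u=K\hat x$ for time $h$. By (6) and linearity, this changes the final state by $O(\epsilon)|x(0)|$ in $L^2$. It changes the duration by at most $\epsilon$. For small $\epsilon$ the contraction persists, and repeating the cycle achieves rate $\gamma$. ∎

The theorem allows $\vartheta=0$. In that case a linear controller started from rest has $Eu(t)=0$, so it cannot stabilize any plant whose matrix $A$ is not Hurwitz.

From now on the plant belongs to class (I). For $\kappa\in[-1,1]$, let $\mathbb P_\kappa$ be the system (4), (2) with every $\theta_i$ and $\vartheta_j$ multiplied by $\kappa$. The actual plant is $\mathbb P_1$. These systems have the following symmetry.

> **(S)** If $(x,y,u)$ solves $\mathbb P_\kappa$, then $(-x,y,u)$ solves $\mathbb P_{-\kappa}$, with the input and output channel noises negated.

Thus, not knowing the sign of the state amounts to not knowing whether the system is $\mathbb P_1$ or $\mathbb P_{-1}$. This can only be learned statistically.

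**Definition 11.** Let $\Pi(x,u)$ be the orthogonal projector onto the row space of $G(x,u)$. The *information rate* is

$$\mathcal I(x,u)=c_O+|\Pi(x,u)\theta|^2=c_O+\sup_{w\in\mathbb R^n}\big\{2w^\top Bu-w^\top\Sigma(x,u)w\big\}.$$

Put $\alpha_\kappa=(1-\kappa^2)/2$, and define

$$J_T(x_0,\kappa)=\inf_uE\Big[|x(T)|^2\exp\Big(-\alpha_\kappa\int_0^T\mathcal I(x,u)\,dt\Big)\Big], \tag{7}$$

$$\gamma(\kappa)=\inf_{T>0}\frac1T\log\sup_{|x_0|=1}J_T(x_0,\kappa).$$

The infimum in (7) is over all controls for $\mathbb P_\kappa$ started at $x_0$.

Problem (7) is fully observed, and the outputs enter it only through the number $c_O$. The function $\mathcal I$ is lower semicontinuous, is even in $x$, and takes values in $[c_O,c_O+c_I]$. By (S), $\gamma(-\kappa)=\gamma(\kappa)$. By Lemma 3, $\gamma(1)=\gamma_{\rm sf}$.

**Theorem 12.** Consider a plant of class (I) that satisfies Assumption 1 and for which $xx^\top$ is accessible. Then

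$$\gamma_{\rm of}=\max_{0\le\kappa\le1}\gamma(\kappa),$$

and the following are equivalent.

(a) The plant is mean square stabilizable by output feedback.

(b) It is mean square stabilizable by a sampled-data controller.

(c) $\gamma(\kappa)<0$ for every $\kappa\in[0,1]$.

**Proof.** *Necessity:* Let a controller achieve rate $\gamma$, and take a closed-loop solution on $[0,T]$ from a unit vector $x_0$. Put $\bar\Delta=(\Delta,\Delta^O)$ and

$$h=(\Pi(x,u)\theta,\ \vartheta),\qquad M=\int_0^Th^\top d\bar\Delta,\qquad\Lambda=\int_0^T|h|^2dt=\int_0^T\mathcal I\,dt.$$

Since $h$ is bounded,

$$L_\kappa=\exp\big(-(1-\kappa)M-\tfrac12(1-\kappa)^2\Lambda\big)$$

is a probability density. Write $E_\kappa$ for the corresponding expectation. By Girsanov's theorem and $G\Pi=G$, the triple $(x,y,u)$ solves $\mathbb P_\kappa$ under this measure. The law of the seed is unchanged, and $u$ is still the same function of $y$ and $\zeta$.

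By (S), under $E_{-1}$ the triple $(-x,y,u)$ is a solution of the actual closed loop, started at $-x_0$. Hence the bounds of Definition 2 hold under both $E_1$ and $E_{-1}$.

Direct calculation and the weighted arithmetic–geometric mean inequality give

$$L_\kappa e^{-\alpha_\kappa\Lambda}=L_1^{(1+\kappa)/2}L_{-1}^{(1-\kappa)/2}\le\tfrac{1+\kappa}2L_1+\tfrac{1-\kappa}2L_{-1}.$$

Since $\Lambda$ is bounded, $E_\kappa\int_0^T|u|^2dt<\infty$, so $u$ is a control for $\mathbb P_\kappa$. The same inequality gives $J_T(x_0,\kappa)\le\beta e^{\gamma T}$. Letting $T\to\infty$, we obtain $\gamma(\kappa)\le\gamma$.

*Sufficiency:* Theorem 16 below shows that if $\gamma(\kappa)<\gamma$ for every $\kappa$, then a sampled-data controller achieves a rate strictly below $\gamma$. This gives the equivalences and $\gamma_{\rm of}=\sup_\kappa\gamma(\kappa)$. If the supremum were not attained, taking $\gamma$ equal to it would contradict necessity. ∎

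**Remark 13.** Without parametric noise ($p=0$), every plant satisfying Assumption 1 is covered. Join input $i$ to output $j$ when $C_j(sI-A)^{-1}b_i\not\equiv0$. Lemma 7(a) resolves $\operatorname{span}\{C_jA^k:k\ge0\}$, and Lemma 7(c) merges these spaces for outputs that share an input. If the graph is connected, $xx^\top$ is therefore accessible.

Otherwise, by uniqueness of minimal realizations, the plant is a direct sum of connected plants with independent noises. Then $\gamma_{\rm of}$ is the largest of their rates. For sufficiency, run their controllers in parallel. For necessity, apply the change of measure above to the channels of one summand only.

### A. Fundamental limitations

Let $\gamma_{\rm sf}^{(s)}$ be the state feedback rate when the parametric and input noise variances are multiplied by $s$, that is, when the sum in (3) is multiplied by $s$.

**Theorem 14.** Under the hypotheses of Theorem 12, the following hold.

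(a) $\gamma_{\rm sf}\le\gamma_{\rm of}\le\gamma_{\rm sf}+(c_I-c_O/2)^+$. In particular, $\gamma_{\rm of}=\gamma_{\rm sf}$ if $c_O\ge2c_I$. When $p=0$, the condition $c_O\ge c_I$ suffices.

(b) $\gamma_{\rm of}\le\gamma_{\rm sf}^{(3)}$, for every value of $c_O$.

(c) Suppose $b_1,\dots,b_d$ are linearly independent modulo the sum of the ranges of $A_1,\dots,A_p$. Then the plant is mean square stabilizable by output feedback if and only if, for every $\kappa\in[0,1]$, the LMI (3) is feasible with $\gamma=\alpha_\kappa(c_I+c_O)$ and with the drift matrix $B$ replaced by $\kappa B$.

The constants $2$ in (a) and $3$ in (b) cannot be lowered.

**Proof.** Fix $\kappa\in[0,1]$ and $P>0$. Define

$$\mathcal D(x,u)=2x^\top P(Ax+\kappa Bu)+\operatorname{tr}\big(P\Sigma(x,u)\big)-\alpha_\kappa\mathcal I(x,u)\,x^\top Px. \tag{8}$$

Itô's formula gives two tests. If $\mathcal D\le\gamma\,x^\top Px$ under some linear feedback, then $\gamma(\kappa)\le\gamma$. If $\mathcal D\ge\gamma|x|^2$ for all $x,u$ when $P=I$, then $\gamma(\kappa)\ge\gamma$.

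In (a) and (b), normalize $x^\top Px=1$ and put $a=x^\top PBKx$.

(a) Let $P,K$ satisfy (3), and put $S=\operatorname{tr}\big(PN(Kx)\big)$. The Cauchy–Schwarz inequality gives $a^2\le c_IS$, so $2a+S\ge-c_I$. Hence

$$\mathcal D(x,\kappa Kx)\le\gamma-2\alpha_\kappa(2a+S)-\alpha_\kappa\mathcal I\le\gamma+\alpha_\kappa(2c_I-c_O).$$

This proves the general bound.

If $p=0$, the row space of $G(x,tKx)$ is the same for all $t\ne0$. It contains $g=-G(x,Kx)^\top Px$, so

$$|\Pi\theta|^2\ge2g^\top\theta-|g|^2\ge-(2a+S).$$

Use $u=tKx$ and let $t\to\kappa$ through nonzero values. The bound improves to $\gamma+\alpha_\kappa(c_I-c_O)$.

(b) Let $P,K$ satisfy (3) with the sum tripled, and now put $S=\operatorname{tr}\big(P\Sigma(x,Kx)\big)$. Since $a=x^\top PG\Pi\theta$, we have $a^2\le S|\Pi\theta|^2$. Using $(1-\kappa)^2\le1-\kappa^2$, we get

$$-2(1-\kappa)a\le2S+\tfrac12(1-\kappa)^2|\Pi\theta|^2\le2S+\alpha_\kappa\mathcal I.$$

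Thus $\mathcal D(x,Kx)\le2x^\top PAx+2a+3S\le\gamma$.

(c) If no $u_i$ is zero, every vector in $\ker G(x,u)$ has its last $d$ entries equal to zero. Then $\Pi\theta=\theta$, and $\mathcal I$ takes its largest value $c_I+c_O$. Controls with no zero component are dense in $L^2$. Hence $J_T$ is $e^{-\alpha_\kappa(c_I+c_O)T}$ times the infimum of $E|x(T)|^2$ for $\mathbb P_\kappa$. Apply Lemma 3 and Theorem 12.

Sharpness is shown in Section VI-B. ∎

## V. Mean Square Controller Synthesis

We now prove sufficiency in Theorem 12. We first design finite-horizon strategies for an ideal observer who sees $\xi=sx$, with a fixed unknown sign $s$. We then implement them by measurements and combine them through a running estimate of $s$.

A *block* consists of:

- a grid $0=t_0<\dots<t_\nu=T$;
- bounded continuous functions $\phi_k$, which prescribe the input $u=\phi_k(\xi(t_0),\dots,\xi(t_k))$ on $[t_k,t_{k+1})$;
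- a bounded continuous function $\hat Y$ of the sampled states and output increments, called the *score*.

In this section, $E_s$ denotes expectation when a block is applied to $\mathbb P_s$, whose state we call $\xi$.

**Lemma 15.** Let Assumption 1 hold, let $\kappa\in[-1,1]$ satisfy $\gamma(\kappa)<\gamma$, and let $|\xi(0)|=1$. There is a block such that

$$E_s\big[|\xi(T)|^2e^{(\kappa-s)\hat Y}\big]<e^{\gamma T}\qquad\text{for }s=\pm1. \tag{9}$$

**Proof.** Choose $T$ and a control for $\mathbb P_\kappa$ whose cost in (7) is below $e^{\gamma T}$. We modify the control while keeping this strict inequality.

*Step 1: finitely many input values.* If controls converge in $L^2$, the states converge in $L^2$, uniformly on $[0,T]$. Lower semicontinuity of $\mathcal I$ and Fatou's lemma show that the cost is upper semicontinuous under this convergence. We may therefore take the control to be adapted and piecewise constant on a deterministic grid, with values in a finite set $\mathcal U$ of vectors that have no zero component.

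*Step 2: every output is active.* We claim that $C_j\xi(t)\neq0$ almost surely, for each $j$ and each $t\in(t_k,t_{k+1})$.

Let $\Phi$ be the transition matrix of the unforced plant. Given the past at $t_k$ and the parametric noise, $C_j\xi(t)$ is Gaussian with variance

$$\sum_iu_i^2\int_{t_k}^t\big(C_j\Phi(t,t')b_i\big)^2dt'.$$

The vector $z(r)=\Phi(t,t-r)^\top C_j^\top$ solves the linear Itô equation with matrices $A^\top,A_\ell^\top$, driven by the time-reversed Wiener increments. If the variance vanished with positive probability, Lemma 4 would give $C_jA^lb_i=0$ for all $l$ and $i$. This contradicts Assumption 1.

Put $\bar G=\operatorname{diag}(G(\xi,u),C_1\xi,\dots,C_q\xi)$ and $\bar\theta=(\theta,\vartheta)$. Then $\mathbb P_\kappa$ reads

$$d(\xi,y)=(A\xi,0)\,dt+\bar G\,(\kappa\bar\theta\,dt+d\bar\Delta).$$

Let $\bar\Pi$ project onto the row space of $\bar G$. By the claim, replacing $\mathcal I$ by $|\bar\Pi\bar\theta|^2$ does not change the cost of our control. We use this new cost from now on. It is also upper semicontinuous, because $|\bar\Pi\bar\theta|^2$ is lower semicontinuous in $(\xi,u)$.

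*Step 3: continuous feedback.* Proceed backward through the grid. Suppose the inputs after step $k$ are already bounded continuous functions of the current sampled state. The cost is then the expectation of the discount accumulated up to $t_k$, multiplied by a Borel function $Q_k(\xi(t_k),u(t_k))$.

Replacing $u(t_k)$ by a Borel minimizer of $Q_k(\xi(t_k),\cdot)$ over $\mathcal U$ does not increase the cost. Approximate this minimizer by uniformly bounded continuous functions, almost everywhere for the law of $\xi(t_k)$. The resulting controls converge in $L^2$, so the strict inequality persists. This defines the $\phi_k$.

*Step 4: the exact score.* Apply this feedback to $\mathbb P_s$, and put

$$\Lambda=\int_0^T|\bar\Pi\bar\theta|^2dt,\qquad M=\int_0^T\bar\theta^\top\bar\Pi\,d\bar\Delta,\qquad Y=s\Lambda+M.$$

Since $s^2=1$,

$$e^{(\kappa-s)Y}=\exp\big((\kappa-s)M-\tfrac12(\kappa-s)^2\Lambda\big)\,e^{-\alpha_\kappa\Lambda}.$$

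The first factor is the Girsanov density that turns $\mathbb P_s$ into $\mathbb P_\kappa$. The sampled closed loop is unique in law. Hence $E_s[|\xi(T)|^2e^{(\kappa-s)Y}]$ equals the cost from Step 3, for both signs $s$.

*Step 5: a sampled score.* For either sign, $Y$ is the limit in probability, as $a\downarrow0$, of

$$\int_0^T\bar\theta^\top\bar G^\top(\bar G\bar G^\top+aI)^{-1}\big[d(\xi,y)-(A\xi,0)\,dt\big].$$

This formula does not involve $s$. Its left-endpoint Riemann sums on finer grids are continuous functions of the samples and converge in probability.

The variable $|\xi(T)|^2e^{2|Y|}$ is integrable, so we may truncate $Y$ at a high level without losing the strict inequality. A sufficiently accurate Riemann sum, truncated at the same level, is the required $\hat Y$. ∎

**Theorem 16.** Under the hypotheses of Theorem 12, suppose $\gamma(\kappa)<\gamma$ for every $\kappa\in[0,1]$. Then a sampled-data controller achieves a rate strictly below $\gamma$.

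**Proof.** For a fixed block, the left side of (9) is continuous in $(\xi(0),\kappa)$. Indeed, the samples depend continuously on $\xi(0)$ in probability, and their fourth moments are bounded.

By compactness, finitely many closed sets $F_i$ cover the product of the unit sphere and $[-1,1]$, each with a block of length $T_i$ such that

$$E_s\big[|\xi(T_i)|^2e^{(\kappa-s)\hat Y}\big]\le\rho\,e^{\gamma T_i}\quad\text{on }F_i,\qquad s=\pm1, \tag{10}$$

where $\rho<1$. Let $R$ bound all the scores, and fix $\eta>0$ with $\rho_1:=\rho e^{\eta R^2/2}<1$.

We will choose a threshold $\delta>0$, then refine the grids, and finally choose the measurement accuracy $\epsilon$. Refinement adds sampling points without changing the inputs or the score, so it preserves (10).

*The controller.* It works in episodes. Between episodes it stores $\bar z\in\mathbb R^n$ and $\kappa\in[-1,1]$, both initially zero. To *align* a measurement $\hat x$ with a vector means to choose one of $\pm\hat x$ whose inner product with that vector is nonnegative.

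1. Measure, and align the result with $\bar z$ to obtain $z_0$. Put $r=|z_0|$. If $r=0$, end the episode. Otherwise select the first block $i$ with $(z_0/r,\kappa)\in F_i$.
2. For $k=0,\dots,\nu-1$, hold $u=r\phi_k(z_0/r,\dots,z_k/r)$ for time $t_{k+1}-t_k$, and record the output increment. Then measure, and align the result with $z_k$ to obtain $z_{k+1}$. If $|z_{k+1}|<\delta r$, end the episode early.
3. Evaluate $\hat Y$ on the $z_k$ and the recorded increments, all divided by $r$. Replace $\bar z$ by $z_\nu$, and replace $\kappa$ by the point of $[-1,1]$ nearest to $\kappa+\eta\hat Y$.

*A Lyapunov function.* Define

$$W(x,\bar z,\kappa)=\begin{cases}|x|^2e^{(\kappa-s)^2/(2\eta)},&\text{if }s\,\bar z^\top x>\frac12|\bar z||x|\text{ for some }s=\pm1,\\ |x|^2e^{2/\eta},&\text{otherwise.}\end{cases}$$

Then $|x|^2\le W\le e^{2/\eta}|x|^2$. For either sign $s$, the updated value $\kappa'$ satisfies

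$$\frac{(\kappa'-s)^2}{2\eta}\le\frac{(\kappa-s)^2}{2\eta}+(\kappa-s)\hat Y+\frac{\eta R^2}2. \tag{11}$$

Let $\tau$ be the duration of an episode and $W'$ the value of $W$ at its end. We claim that the parameters can be chosen so that, from every $(x,\bar z,\kappa)$,

$$E\big[e^{-\gamma\tau}W'\big]\le\rho_2W,\qquad\rho_2<1. \tag{12}$$

The state $x=0$ stays at zero, so by homogeneity we take $|x|=1$. Below, $o(1)$ denotes convergence to zero in probability as $\epsilon\to0$, uniformly in $(x,\bar z,\kappa)$.

*Comparison with the ideal block.* Let $s$ minimize $|z_0-sx|$. By (6), $z_0=sx+o(1)$ and $r=1+o(1)$. If the first case in the definition of $W$ applies, its sign equals $s$ whenever $|z_0-sx|<1/2$. In either case, with probability tending to one,

$$e^{(\kappa-s)^2/(2\eta)}\le W. \tag{13}$$

Condition on the past at the end of the first measurement. Run the selected block on $\mathbb P_s$ from $\xi_0=z_0/r$. Drive it by the Wiener increments of the scheduled hold intervals, with the channel increments multiplied by $s$. Write $\xi_k=\xi(t_k)$. This ideal process satisfies (10). By (S), the pair $(sx,y)$ obeys the same linear equations on each hold interval.

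Let $\mathcal G$ be the event that $|\xi_{k+1}-\xi_k|\le\delta/2$ for all $k$. If the grids have mesh at most $h$, the fourth moment bound for increments gives

$$\operatorname{Prob}(\mathcal G^c)\le\beta h/\delta^4.$$

We show by induction that, on $\mathcal G$ and until the episode ends, both $z_k$ and $s$ times the current plant state equal $\xi_k+o(1)$. If this holds at step $k$, continuity of $\phi_k$ makes the actual and ideal inputs differ by $o(1)$. By linearity, the next states and output increments also differ by $o(1)$. By (6), the next measurement moves the state by $o(1)$ and returns $\pm\xi_{k+1}+o(1)$. Since the episode has not ended, $|\xi_k|\ge\delta-o(1)$. Thus

$$\xi_{k+1}^\top\xi_k\ge|\xi_k|\big(|\xi_k|-\delta/2\big)\ge\delta^2/2-o(1),$$

and alignment selects the correct sign with probability tending to one.

There are now three cases.

- On $\mathcal G$, if the episode is completed, the first case in the definition of $W'$ applies with the same sign $s$, with probability tending to one. By (11) and (13),
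$$W'\le W e^{\eta R^2/2}|\xi_\nu|^2e^{(\kappa-s)\hat Y}+o(1),$$
where $\hat Y$ is the score of the ideal process.
- On $\mathcal G$, if the episode ends early, then $W'\le e^{2/\eta}\delta^2+o(1)$.
- On $\mathcal G^c$ we use a moment bound. The held inputs are bounded by a fixed multiple of $r$, and each measurement increases the $L^4$ norm of the state by a factor of at most $1+\epsilon$. Once $\nu\epsilon\le1$, the final state therefore has a fourth moment bounded independently of $\delta$, $h$ and $\epsilon$.

The same moment bound turns the $o(1)$ errors into errors that vanish in expectation. Using (10) and the Cauchy–Schwarz inequality, we obtain

$$\limsup_{\epsilon\to0}\ \sup_{|x|=1,\,\bar z,\,\kappa}\Big(E[e^{-\gamma\tau}W']-\rho_1W\Big)\le\beta e^{2/\eta}\big(\delta^2+\sqrt h/\delta^2\big),$$

with $\beta$ independent of $\delta$ and $h$. Since $W\ge1$, choosing $\delta$, then $h$, then $\epsilon$ small proves (12).

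*From episodes to continuous time.* Episode durations are bounded above and away from zero. Hence (12) remains true for some $\gamma'<\gamma$, with a slightly larger $\rho_2<1$. If $\tau_k$ is the start of the $k$th episode, iteration gives

$$\sum_kE\big[e^{-\gamma'\tau_k}|x(\tau_k)|^2\big]\le\beta|x(0)|^2.$$

Within that episode, the conditional expectation of $\sup|x|^2+\int|u|^2dt$ is at most $\beta|x(\tau_k)|^2$. It follows that $E|x(t)|^2\le\beta e^{\gamma't}|x(0)|^2$, and that the input has finite expected energy on bounded intervals. ∎

## VI. Examples

### A. A generator with line, actuator and sensor noise

Consider the linearized swing equation

$$dx_1=x_2\,dt,\qquad dx_2=-(kx_1+Dx_2)\,dt+gx_1\,d\Delta_1+u\,(\theta_1dt+d\Delta_2),$$

where $k,D>0$ and the angle $x_1$ is observed through (2). Lemma 7(a) resolves the whole space. If $c_O\ge2c_I$, the generator is mean square stabilizable by output feedback if and only if

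$$g^2<(2D+c_I)\Big(k+\tfrac14c_I(2D+c_I)\Big). \tag{14}$$

By Theorem 14(a), it suffices to examine (3) with $\gamma=0$. Normalize $P=\begin{pmatrix}\pi&t\\t&1\end{pmatrix}$ and minimize over $K$. The inequality becomes

$$\begin{pmatrix}g^2-2kt-c_It^2&\pi-k-(D+c_I)t\\ \pi-k-(D+c_I)t&2t-2D-c_I\end{pmatrix}<0.$$

Testing on $(1,-t)^\top$ gives $g^2<2t(\pi-t^2)$, so $t>0$. The diagonal entries then give $t<D+c_I/2$ and (14). Conversely, take $t$ just below $D+c_I/2$ and $\pi=k+(D+c_I)t$, which exceeds $t^2$.

### B. Sharpness of the constants

Consider the scalar plant

$$dx=ax\,dt+gx\,d\Delta_1+u\,(\theta_1dt+d\Delta_2),\qquad g>0.$$

Here $\gamma_{\rm sf}^{(s)}=2a+sg^2-c_I/s$. The two tests following (8) give

$$\gamma(0)=2a+g^2-\frac{c_O}2+\inf_k\Big(k^2-\frac{c_Ik^2}{2(k^2+g^2)}\Big)=2a+g^2-\frac{c_O}2-\Big[\big(\sqrt{c_I/2}-g\big)^+\Big]^2.$$

If $g^2\ge c_I/2$, then $\gamma(0)=\gamma_{\rm sf}+c_I-c_O/2$. The upper bound in Theorem 14(a) is attained, and output feedback is strictly worse than state feedback whenever $c_O<2c_I$.

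Next take $a=3/2$, $g=1$, $c_I=18$ and $c_O=0$. Then $\gamma(0)=0$, so no output feedback controller stabilizes the plant. Yet $\gamma_{\rm sf}^{(s)}=3+s-18/s<0$ for every $0<s<3$. The constant in Theorem 14(b) is therefore best possible.

### C. Intermediate values of $\kappa$ are needed

Take $n=2$, $A=aI$, $C=I$, $p=0$ and $c_O=0$. Let $b_1,b_2,b_3$ be unit vectors with sum zero, and let $\theta=(1,1,1)^\top$. Theorem 12 applies by Remark 13.

For $|x|=1$, the vector $t=(b_i^\top x)_i$ satisfies $\sum_it_i=0$ and $|t|^2=3/2$. With $P=I$, (8) becomes

$$\mathcal D=2a-\tfrac32+|u+\kappa t|^2+\alpha_\kappa(3-\mathcal I).$$

Thus $\gamma(1)=2a-3/2$. Arbitrarily small multiples of $u=(2,2,-1)^\top$ have $\mathcal I=3$, so $\gamma(0)=2a-3/2$ as well.

Now let $0<\kappa<1$. The vector $z=(u_2u_3,u_3u_1,u_1u_2)^\top$ lies in $\ker G$, so

$$3-\mathcal I\ge(\theta^\top z)^2/|z|^2\qquad\text{when }z\ne0.$$

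At $u=-\kappa t$ we have $\theta^\top z=-3\kappa^2/4\neq0$. By continuity and compactness of the circle, the sum of the last two terms of $\mathcal D$ has a positive lower bound. Hence $\gamma(\kappa)>2a-3/2$, by a margin independent of $a$.

For $a$ slightly below $3/4$, both $\gamma(0)$ and $\gamma(1)$ are negative, but the plant is not stabilizable by output feedback.

## VII. Conclusion

For generic continuous-time linear plants, multiplicative noise reveals enough about the state to give exact limits for causal output feedback. With unstructured noise or exact actuators, the limit is that of state feedback. With independent parametric and channel noises, one sign remains hidden, and Theorem 12 gives its exact cost.

The results assume known coefficients and ideal white noise. We make no claim for plants with parametric noise for which $xx^\top$ is not accessible, and a sparse network has to be checked individually. The criterion of Theorem 12 is in general a family of stochastic control problems, which we have reduced to LMIs only in the cases of Theorem 14(a) and (c). We have not estimated the sampling rate that the controllers need.
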